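# A short proof of Neumaier's sufficient condition for global optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumaier proved that a Kuhn-Tucker point of a smooth program with equality constraints and bounds is a global minimizer whenever an associated generalized augmented Lagrangian is convex on the box, and the only one when the convexity is strict. We derive this theorem, infinite bounds included, from the observation that subtracting a vector of componentwise smaller modulus reverses no sign. One linear bound thereby replaces the case-by-case estimation of quadratic terms. The same proof covers Neumaier's nondiagonal variant, for which an auxiliary concave minimization was used before.

**Keywords:** global optimization, Kuhn-Tucker point, sufficient optimality condition, augmented Lagrangian, complementarity

**2020 MSC Classification:** primary 90C30, secondary 90C26, 90C46

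The subject of this note is the program

$$\begin{array}{ll} \min & f(x) \\ \text{s.t.} & x\in[u,v], \quad F(x)=0, \end{array} \tag{1}$$

posed on a *box* $[u,v]=\{x\in\mathbb{R}^n \mid u\le x\le v\}$ with $u<v$. The objective $f:[u,v]\to\mathbb{R}$ and the constraint function $F:[u,v]\to\mathbb{R}^r$ are of class $C^1$. Bounds $u_k=-\infty$ and $v_k=\infty$ are admitted, with the convention $a/\infty=0$ for real $a$.

Absolute values of vectors and inequalities between vectors are meant componentwise, and $A_{\bullet k}$ is column $k$ of a matrix $A$. From convexity we need only the *tangent inequality*: a convex $C^1$ function $h$ on the box satisfies $h(x)-h(\hat x)\ge h'(\hat x)(x-\hat x)$, strictly so if $h$ is strictly convex and $x\ne\hat x$. This holds at boundary points $\hat x$, too, by the monotonicity of difference quotients along the segment from $\hat x$ to $x$.

In Section 1 we prove the main theorem of NEUMAIER [7] and compare the argument with earlier ones. Section 2 applies the same argument to nondiagonal quadratic terms.

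## 1 Global optimality by preservation of signs

A feasible point $\hat x$ of (1) is a *Kuhn-Tucker point*, with *multiplier* $\hat z\in\mathbb{R}^r$, if the components of

$$\hat y:=\nabla f(\hat x)-F'(\hat x)^T\hat z \tag{2}$$

are nonnegative where $\hat x_k=u_k$, nonpositive where $\hat x_k=v_k$, and zero elsewhere. Since $x_k-\hat x_k$ is nonnegative throughout the box in the first situation and nonpositive in the second, this **complementarity condition** may be written as

$$\hat y_k(x_k-\hat x_k)\ge0 \quad\text{for all } x\in[u,v] \text{ and } k=1,\dots,n. \tag{3}$$

Condition (3) depends on $\hat y$ only through its signs. It therefore survives the replacement of $\hat y$ by $\hat y-p$ whenever $|p|\le|\hat y|$, for then $\hat y_k-p_k$ lies between $0$ and $2\hat y_k$. Stability of this kind is familiar from cost ranging in linear programming (see, e.g., CHVÁTAL [3]). We shall use it with a perturbation $p$ that depends on the point competing with $\hat x$.

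**1.1. Theorem.** (NEUMAIER [7], Theorem 1.2)
*Given a Kuhn-Tucker point $\hat x$ of* (1) *with multiplier $\hat z$, define $\hat y$ by* (2)*, and let $D$ be the diagonal matrix with entries*

$$D_{kk}=\sqrt{\frac{2|\hat y_k|}{v_k-u_k}}\qquad(k=1,\dots,n). \tag{4}$$

*Let $\varphi:\mathbb{R}^r\to\mathbb{R}$ be a $C^1$ function with $\varphi(0)=0$ and $\varphi'(0)=\hat z^T$, and form the* **generalized augmented Lagrangian**

$$\hat L(x):=f(x)-\varphi(F(x))+\tfrac12\|D(x-\hat x)\|_2^2. \tag{5}$$

*Then convexity of $\hat L$ on $[u,v]$ implies that $\hat x$ solves* (1) *globally, and strict convexity implies that no other point does.*

*Proof.* For feasible $x$, put $s:=x-\hat x$ and $p:=\frac12D^TDs$. From (4) and $|s|\le v-u$ we get

$$|p|\le|\hat y|, \tag{6}$$

so (3) holds with $\hat y-p$ in place of $\hat y$. Now $F(x)=F(\hat x)=0$, and $\hat L'(\hat x)=\hat y^T$ by the chain rule. Hence

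$$f(x)-f(\hat x)=\hat L(x)-\hat L(\hat x)-p^Ts\ \ge\ (\hat y-p)^Ts\ \ge\ 0. \tag{7}$$

The first inequality is the tangent inequality, which is strict if $\hat L$ is strictly convex and $x\ne\hat x$. $\square$

**1.2. Remarks.** (i) Geometrically, the proof tilts $\hat L$ until it interpolates $f$ at the two points being compared. The convex function

$$\xi\mapsto\hat L(\xi)-p^T(\xi-\hat x)$$

has the value $f(\hat x)$ at $\hat x$ and the value $f(x)$ at $x$. By (6), the tilt is too small to destroy complementarity, so $\hat x$ minimizes this function on the box.

(ii) The evaluation of $\hat L'(\hat x)$ and the use of the tangent inequality are taken from [7], and the last inequality in (7) is needed there as well. The simplification lies in how this inequality is reached. In [7], its left side is split into $n$ univariate quadratics, which requires $D$ to be diagonal, and these are estimated separately for $\hat y_k=0$, $\hat y_k>0$ and $\hat y_k<0$. A corresponding three-case computation appears in MURALEETHARAN et al. [6] (Theorem 3.2), who treat quadratic programs with continuous and discrete variables. Related conditions, obtained by means of underestimators, are due to JEYAKUMAR, RUBINOV & WU [4] and JEYAKUMAR, SRISATKUNARAJAH & HUY [5].

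In the proof above no quadratic is estimated, since the required inequality is complementarity for $\hat y-p$. As the original proof is already short, this saves only a paragraph for diagonal $D$. For nondiagonal $D$ it removes a separate argument altogether (Corollary 2.2).

(iii) Another established technique writes the bounds as quadratic constraints $(x_k-u_k)(x_k-v_k)\le0$. It underlies the $\alpha$BB underestimator of ANDROULAKIS, MARANAS & FLOUDAS [1] and, with equality, the duality argument of BECK & TEBOULLE [2] for binary quadratic programs. Adapted to Theorem 1.1, it leads to the function

$$f(x)-\varphi(F(x))+\tfrac12\sum_k D_{kk}^2(x_k-u_k)(x_k-v_k).$$

One then has four things to verify: the function is convex, underestimates $f$ on the feasible set, agrees with $f$ at $\hat x$, and is stationary there. The construction must also be modified when a bound is infinite, and it is tied to diagonal $D$. Our proof needs no auxiliary function and has neither limitation.

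## 2 Nondiagonal quadratic terms

The form of $D$ entered the proof at a single place. Isolating that step gives a more general result at no further cost.

**2.1. Theorem.** (Sufficient condition with a general quadratic term)
*Both conclusions of Theorem 1.1 remain valid, under its other hypotheses, if* (4) *is replaced by any real matrix $D$ with $n$ columns such that*

$$|D^TD(x-\hat x)|\le2|\hat y|\quad\text{for all feasible } x. \tag{8}$$

*Proof.* Formula (4) served only to establish (6), and (8) is (6). $\square$

This includes the nondiagonal criterion of [7]. The proof given there changes the signs of the variables and invokes a separate proposition, which is obtained by minimizing a concave function over a simplex and by a continuity argument for zero weights. None of these steps is needed here.

**2.2. Corollary.** (NEUMAIER [7], Remark 1.3)
*Let $\sigma\in(0,\infty]$ be an upper bound for $\hat y^T(x-\hat x)$ on the feasible set. Both conclusions of Theorem 1.1 remain valid, under its other hypotheses, if* (4) *is replaced by any real matrix $D$ with $n$ columns such that*

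$$\|D_{\bullet k}\|_2^2\le2\hat y_k^2/\sigma\qquad(k=1,\dots,n). \tag{9}$$

*Proof.* The Cauchy-Schwarz inequality gives $|(D^TD)_{kl}|\le2|\hat y_k||\hat y_l|/\sigma$. For feasible $x$ and $s=x-\hat x$ we have $|\hat y|^T|s|=\hat y^Ts\le\sigma$ by (3), whence

$$|D^TDs|\le2|\hat y|\,\frac{|\hat y|^T|s|}{\sigma}\le2|\hat y|.$$

Thus (8) holds. $\square$

**2.3. Remarks.** (i) Theorem 2.1 applies in cases where both (4) and (9) fail. Consider

$$\min\ x_1+x_2-(x_1-x_2)^2\quad\text{s.t.}\quad 0\le x_1,x_2\le1,$$

with the Kuhn-Tucker point $\hat x=0$ and $\hat y=(1,1)^T$. There are no equality constraints, so $\varphi$ plays no role.

The choice (4) yields $\hat L(x)=x_1+x_2+2x_1x_2$, which is not convex. In (9) we must take $\sigma\ge2$, so that $\partial^2\hat L/\partial x_1^2=-2+\|D_{\bullet1}\|_2^2\le-1$, and convexity fails again. However, the $1\times2$ matrix $D=\sqrt2\,(1,\,-1)$ satisfies (8) because $|x_1-x_2|\le1$. It gives the linear function $\hat L(x)=x_1+x_2$, which proves that $\hat x$ is a global solution.

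(ii) The factor 2 in (4) and (8) cannot be replaced by $2c$ for any $c>1$. To see this, minimize $f(x)=x-cx^2$ on $[0,1]$, and take $\hat x=0$, so that $\hat y=1$. Then $D=\sqrt{2c}$ would be admitted and $\hat L(x)=x$ would be convex, although $f(1)=1-c<f(0)$.

## References

1. I.P. Androulakis, C.D. Maranas and C.A. Floudas, $\alpha$BB: A global optimization method for general constrained nonconvex problems, J. Global Optimization 7 (1995), 337–363.

2. A. Beck and M. Teboulle, Global optimality conditions for quadratic optimization problems with binary constraints, SIAM J. Optim. 11 (2000), 179–188.

3. V. Chvátal, Linear Programming, Freeman, New York 1983.

4. V. Jeyakumar, A.M. Rubinov and Z.Y. Wu, Sufficient global optimality conditions for non-convex quadratic minimization problems with box constraints, J. Global Optimization 36 (2006), 471–481.

5. V. Jeyakumar, S. Srisatkunarajah and N.Q. Huy, Kuhn-Tucker sufficiency for global minimum of multi-extremal mathematical programming problems, J. Math. Anal. Appl. 335 (2007), 779–788.

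6. B. Muraleetharan, S. Selvarajan, S. Srisatkunarajah and K. Thirulogasanthar, Lagrange multiplier local necessary and global sufficiency criteria for some non-convex programming problems, arXiv:1804.02270 (2018).

7. A. Neumaier, Second-order sufficient optimality conditions for local and global nonlinear programming, J. Global Optimization 9 (1996), 141–151.
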